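# Estimation of rotating flows from 3D particle tracking data: rotation removes one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a three-dimensional velocity field from noisy positions and velocities of $n$ tracer particles, which start at known, uniformly distributed points and are followed through $N+1$ frames. The field is a periodic solution of the incompressible Euler equations with known Coriolis parameter $\Omega\le N$. It is bounded in a Sobolev space of order $s>11/2$, but need not be small. For Gaussian errors of size $\sigma\le1$ we show that, up to factors logarithmic in $n$, $N$ and $1/\sigma$, the minimax squared $L_2$ risk is
$$\Big(\frac{\sigma^2}{nN}\Big)^{2s/(2s+3)}+\big(n\cdot\min\{1+\Omega,\sqrt n\}\big)^{-2s/3}.$$
Without rotation, no number of frames brings the risk below the three-dimensional interpolation rate $n^{-2s/3}$. Under fast rotation this barrier drops to the two-dimensional rate $n^{-s}$, although the flow is not assumed to be nearly two-dimensional. The proof rests on a dispersive estimate for inertial waves along the path of a particle.

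*AMS classification:* Primary 62G08; secondary 62C20, 35Q31, 76U05.

*Key words and phrases:* Inertial waves, minimax rate, nonparametric regression, particle tracking velocimetry, rotating fluids.

## 1 Introduction

Particle tracking velocimetry measures a flow only where there are tracer particles. Kohler and Krzyżak (2010) treat the reconstruction of the whole field as a regression problem. They fit a smoothing spline to each frame, average over neighbouring frames, and prove consistency. Their data come from a water tank, once at rest and once rotating. Using several frames gave no improvement in the first case and a small one in the second.

This suggests a question. All frames show the same particles, and the gaps between the particles travel with the fluid. Further frames reduce the noise, but can they reveal what happens inside the gaps? And does the answer depend on whether the tank rotates?

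For classes defined by smoothness the answer is negative. Cai and Yuan (2011) found that repeated measurements at common design points leave an interpolation error. For $n$ trajectories of a time-dependent gradient field of spatial smoothness $s$ in dimension $d$, Yi, Balakrishnan and Mena (2026) showed that the minimax risk contains the term $n^{-2s/d}$, however many frames are taken. Fluid equations enter the work of Nickl and Titi (2024), who consider two-dimensional Navier–Stokes flows measured at independent points of space-time. Chen, Majda and Tong (2014, 2015) studied filtering from tracers, also in rotating flows, for stochastic models with finitely many Fourier modes. The idea that time samples can replace sensors is known for linear evolutions as dynamical sampling (Aldroubi, Davis and Krishtal (2013)). To our knowledge, the dependence of the attainable resolution on the rotation has not been determined.

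In this article we determine it, up to logarithmic factors, for periodic inviscid flows of Sobolev smoothness $s>11/2$ and a frame rate which resolves the rotation. Without rotation the barrier $n^{-2s/3}$ persists even if the Euler equations are known to hold. With Coriolis parameter $\Omega$ it is lowered as if there were $\min\{1+\Omega,\sqrt n\}$ times as many particles.

The reason is easy to see for a fluid almost at rest. An inertial wave with wave vector $\xi$ has frequency $\pm\Omega\xi_3/|\xi|$ (cf., e.g., Greenspan (1968)). In unit time a particle separates about $\Omega$ frequency bands, and the modes with $|\xi|\le K$ are spread over these bands. The roughly $K^2$ modes with $\xi_3=0$, the Taylor columns, always share one band. So $n$ particles should suffice when $K^3/\Omega+K^2$ is at most of order $n$.

For a flow which is not small this count is no proof. Advection shifts frequencies by amounts of order $K$, and strain changes them by amounts of order $\Omega$, whereas the bands have width one. Our main step is a dispersive estimate along a particle path of an arbitrary flow in the class. Dispersive estimates in the whole space are known around the state of rest (Koh, Lee and Takada (2014)) and around certain columnar vortices (Miao, Ren and Zhang (2026)).

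The estimate is defined in Section 2, and the main results are stated in Section 3. Section 4 applies them to averaging over frames. Section 5 contains the proofs.

## 2 Definition of the estimate

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$ carry normalized Lebesgue measure. We write $\|\cdot\|$ for the $L_2$ norm and $f(x)=\sum_{\xi\in\mathbb Z^3}\hat f(\xi)e^{i\xi\cdot x}$. Let $H^r$ be the space of real, divergence-free vector fields with mean zero and
$$\|f\|_r^2=\sum_{\xi\ne0}|\xi|^{2r}|\hat f(\xi)|^2<\infty .$$
For $L>0$ and $\Omega\ge0$ let $\mathcal M=\mathcal M(s,L,\Omega)$ be the set of all continuous $m:[0,1]\to H^0$ which satisfy $\sup_t\|m(t)\|_s\le L$ and, for some periodic pressure $p$,
$$\partial_tm+m\cdot\nabla m+\Omega\,e_3\times m+\nabla p=0. \tag{1}$$

A particle starting at $a\in\mathbb R^3$ follows the path given by $\partial_t\Phi^m_t(a)=m(t,\Phi^m_t(a))$, $\Phi^m_0(a)=a$. Its position and velocity form the vector
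$$Z^m(t,a)=\big(\Phi^m_t(a),\,m(t,\Phi_t^m(a))\big)\in\mathbb R^6 .$$
Set $t_k=k/N$. The data consist of the starting points $A_1,\dots,A_n$ and of
$$\big(X_i^{(k)},Y_i^{(k)}\big)=Z^m(t_k,A_i)+\sigma W_i^{(k)}\qquad(i=1,\dots,n,\ k=0,\dots,N),$$
where the $W_i^{(k)}$ are measurement errors.

Let $\delta=(\sigma^2/(nN))^{s/(2s+3)}$. Choose a maximal set $\mathcal F\subseteq\mathcal M$ whose initial values have pairwise $L_2$ distances at least $\delta$. The entropy bound for Sobolev balls (Birman and Solomyak (1967)) gives
$$\log|\mathcal F|\le C\delta^{-3/s}. \tag{2}$$
Throughout, $c$ and $C$ denote positive constants which depend only on $s$ and $L$. Our estimate is
$$m_{n,N}=\arg\min_{v\in\mathcal F}\ \sum_{i=1}^n\sum_{k=0}^N\Big|\big(X_i^{(k)},Y_i^{(k)}\big)-Z^v(t_k,A_i)\Big|^2 . \tag{3}$$
It uses $s,L,\Omega$ and $\sigma$, and we make no claim about its computational cost.

## 3 Main theoretical results

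We use the following assumptions, with $n\ge2$ and $N\ge1$.

(A1) $s>11/2$.

(A2) The $A_i$ are uniformly distributed on $[0,2\pi)^3$, the $W_i^{(k)}$ are standard normal in $\mathbb R^6$, all these variables are independent, and $0<\sigma\le1$.

(A3) $N\ge\Omega$.

**Remark 1.** The flow preserves volume, so in every frame the true positions are independent and uniform on $\mathbb T$. Different frames are strongly dependent. Condition (A3) says that the camera resolves the rotation.

**Theorem 1** *Assume (A1)–(A3). Then*
$$\sup_{m\in\mathcal M}\mathbf E\sup_{t\in[0,1]}\|m_{n,N}(t)-m(t)\|^2\le C\left[\Big(\frac{\sigma^2}{nN}\Big)^{\frac{2s}{2s+3}}+\Big(\frac{\log^2n}{n(1+\Omega)}\Big)^{\frac{2s}3}+\Big(\frac{\log^2n}{n}\Big)^{s}\right].$$

The next result, with $h=1$, shows that all three terms are needed.

**Theorem 2** *Assume (A1) and (A2), let $t,h\in[0,1]$, and set $\ell=\log(2+N/\sigma^2)$. Let $\tilde m$ be any estimate based on $A_1,\dots,A_n$ and on the frames in a fixed subinterval of $[0,1]$ of length $h$. Then*
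$$\sup_{m\in\mathcal M}\mathbf E\|\tilde m-m(t)\|^2\ge c\left[\Big(\frac{\sigma^2}{nN}\Big)^{\frac{2s}{2s+3}}+\Big(\frac{1}{n(1+\Omega h)\ell^2}\Big)^{\frac{2s}3}+\frac1{n^{s}}\right].$$
*If $\Omega=0$, the factor $\ell^2$ can be omitted.*

**Remark 2.** Rotation affects the rate only when the noise term is below $n^{-2s/3}$, that is, when $\sigma^2/N$ is below $n^{-2s/3}$. Suppose, for example, that $\sigma^2/N=n^{-s-1/2}$ and $\Omega=n^b\le N$ with $b\ge0$. Then the minimax risk is $n^{-(2s/3)\min\{1+b,\,3/2\}}$ up to powers of $\log n$.

**Remark 3.** If the $A_i$ are not observed, one can minimize in (3) also over starting points from a grid of mesh $n^{-s}$. Theorem 1 then holds with the additional term $C\sigma^2\log(n)/N$, as shown after its proof. Theorem 1 also remains valid if a known force is added to (1), because its proof uses the equation only for differences of solutions. Viscosity, walls and unknown forces are not covered.

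## 4 Application to averaging over frames

In their data analysis, Kohler and Krzyżak (2010) average single-frame estimates with the naive kernel. No fixed bandwidth lets such an average realize the gain in Theorem 1. A short window does not separate the inertial waves, and a long one averages them away.

**Corollary 1** *Assume (A1)–(A3). For each $k$ let $m_k$ be an estimate computed from frame $k$ with $\mathbf E\|m_k-m(t_k)\|^2\le L^2/16$ for all $m\in\mathcal M$. Let $\bar m$ be the mean of the $m_k$ over a fixed set of consecutive frames. Then for every $t\in[0,1]$*
$$\sup_{m\in\mathcal M}\mathbf E\|\bar m-m(t)\|^2\ge c\,(n\ell^2)^{-2s/3}.$$

**Proof.** Let $J$ be the number of frames used and $h=(J-1)/N$. If $\Omega h\le5$, apply Theorem 2. Otherwise consider
$$m(t,x)=L\,\big(\cos(x_3-\Omega t),\,\sin(x_3-\Omega t),\,0\big),$$
which belongs to $\mathcal M$ and has norm $L$. Since $\Omega/N\le1$ and $J\Omega/N>5$, the mean of the $J$ fields $m(t_k)$ has norm at most $L/(J\sin(\Omega/(2N)))\le L/2$. Hence the root mean squared error of $\bar m$ is at least $L-L/2-L/4$. $\square$

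The experiment mentioned in the introduction is therefore only our motivation. The gain in Theorem 1 comes from fitting the dynamics, and we do not claim that it explains the improvement observed there.

## 5 Proofs

Set $\Lambda=1+\Omega$ and fix $m\in\mathcal M$. We write $\Gamma(D)$ for the Fourier multiplier with symbol $\Gamma$; homogeneous symbols are set to zero at $\xi=0$. Let $P$ be the Leray projection, with symbol $I-\xi\xi^T/|\xi|^2$.

We first collect some standard facts. By (A1) and the Cauchy–Schwarz inequality,
$$\sum_q(1+|q|)^4|\hat m(t,q)|\le C, \tag{4}$$
and by interpolation $m$ is continuous in $t$ with respect to this norm.

Let $\Gamma$ be a matrix symbol which is smooth away from zero and homogeneous of degree $r\in\{0,2\}$. Distinguishing $|q|\le|\xi|/2$ from $|q|>|\xi|/2$ gives $|\xi|\,|\Gamma(\xi+q)-\Gamma(\xi)|\le C|q|^{r+1}|\xi|^r$ for nonzero $\xi,q\in\mathbb Z^3$. So (4) implies
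$$\big\|[m\cdot\nabla,\Gamma(D)]z\big\|\le C\|z\|_r\qquad(z\in H^r). \tag{5}$$

The linearization of (1) at $m$, with a source $F$, is
$$\partial_tz+P(m\cdot\nabla z+z\cdot\nabla m+\Omega\,e_3\times z)=F. \tag{6}$$
The Coriolis term is skew-symmetric in every $H^r$. Hence the energy method and (5) show that (6) is well posed in $H^r$ for $r\in\{0,2\}$, and that, uniformly in $\Omega$,
$$\|z(t)\|_r\le C\Big(\|z(t')\|_r+\int_0^1\|F(u)\|_r\,du\Big)\qquad(t,t'\in[0,1]). \tag{7}$$
For $v\in\mathcal M$ and $w=v-m$ we have $\frac{d}{dt}\|w\|^2=-2\langle w\cdot\nabla v,w\rangle$, so that
$$\|v(t)-m(t)\|\le C\|v(t')-m(t')\|\qquad(t,t'\in[0,1]). \tag{8}$$

We need four lemmas. For the first, let $\omega(\xi)$ be one of the two functions $\pm\xi_3/|\xi|$, and let $U(t,t')$ be the propagator of the scalar equation
$$\partial_tf+m\cdot\nabla f+i\Omega\,\omega(D)f=0. \tag{9}$$
It is unitary on $L_2(\mathbb T)$. Let $\chi$ be a fixed smooth real function supported in $\{1/2\le|\eta|\le2\}$; in Lemma 1 the constants may also depend on $\chi$. For a path $X(t)=\Phi^m_t(a)$ and $\lambda\ge1$ put
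$$g_t(x)=\sum_\xi\chi(\xi/\lambda)\,e^{i\xi\cdot(x-X(t))}.$$
Then $\langle f,g_t\rangle=(\chi(D/\lambda)f)(X(t))$ and $\|g_t\|\le C\lambda^{3/2}$.

**Lemma 1** *There is a constant $c_0\in(0,1)$ such that, whenever $|t-t'|\le\tau:=c_0\min\{1,\lambda/\Lambda\}$,*
$$|\langle U(t,t')g_{t'},g_t\rangle|\le\frac{C\lambda^3}{1+\Lambda|t-t'|}.$$

**Proof.** We use a WKB approximation on a frequency-dependent time interval, in the spirit of Burq, Gérard and Tzvetkov (2004). Here it is carried out for the Fourier coefficients, in coordinates moving with the particle.

By symmetry assume $T=t-t'\ge0$, and set $\kappa=\Omega T$. For $\kappa\le1$ the assertion follows from unitarity. So let $\kappa>1$ and $\varepsilon=\kappa/\lambda$. We have $T,\varepsilon\le c_0$, and it suffices to prove the bound $C\lambda^3/\kappa$.

*In a first step* we change coordinates. For $u\in[0,1]$ write $t_u=t'+uT$ and
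$$f(u,x)=(U(t_u,t')g_{t'})(x+X(t_u)),\qquad b(u,x)=T\big[m(t_u,x+X(t_u))-m(t_u,X(t_u))\big].$$
Then
$$\partial_uf+b\cdot\nabla f+i\kappa\,\omega(D)f=0,\qquad\hat f(0,\xi)=\chi(\xi/\lambda), \tag{10}$$
and the quantity to be bounded is $\sum_\xi\chi(\xi/\lambda)\hat f(1,\xi)$. Moreover,
$$b(u,0)=0,\qquad\operatorname{div}b=0,\qquad\sum_q(1+|q|)^4|\hat b(u,q)|\le CT. \tag{11}$$

*In a second step* we construct a phase and an amplitude. Fix a real $\zeta\in C_c^\infty(\mathbb R^3\setminus\{0\})$ equal to one on $\{1/4\le|\eta|\le4\}$, and set $B(u,\eta,y)=\zeta(\eta)\,\eta\cdot b(u,y)$. Consider the Hamilton–Jacobi equation for $S(u,\eta)$,
$$\partial_uS=\zeta\omega+\varepsilon^{-1}B(u,\eta,\varepsilon\nabla S),\qquad S(0,\cdot)=0. \tag{12}$$
Its characteristics start at $(\eta_0,0)$ and solve
$$\eta'=-\nabla_yB(u,\eta,\varepsilon p),\qquad p'=\nabla(\zeta\omega)(\eta)+\varepsilon^{-1}\nabla_\eta B(u,\eta,\varepsilon p).$$
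Because $b(u,0)=0$, the function $\varepsilon^{-1}b(u,\varepsilon p)$ is bounded by $CT|p|$. Its derivatives in $p$ of orders one to four are bounded by $CT$. So $p$ stays bounded, and for bounded $p$ the characteristic vector field differs from $(0,\nabla(\zeta\omega))$ by $O(T)$ in $C^3$, uniformly in $\varepsilon$.

Differentiating up to three times in $\eta_0$ and applying Gronwall's lemma, we get
$$(\eta(u),p(u))=\big(\eta_0,\,u\nabla(\zeta\omega)(\eta_0)\big)+O(T)\quad\text{in }C^3(\mathbb R^3).$$
For small $c_0$ the map $\eta_0\mapsto\eta(u)$ is therefore a diffeomorphism. Thus (12) has a solution with $\nabla S(u,\eta(u))=p(u)$, and
$$\|\nabla S(u,\cdot)-u\nabla(\zeta\omega)\|_{C^3}\le CT\qquad(0\le u\le1). \tag{13}$$

From now on $B$ and its derivatives are evaluated at $y=\varepsilon\nabla S(u,\eta)$. Let $\beta(u,\eta)$ solve the linear transport equation
$$\partial_u\beta=\nabla_yB\cdot\nabla\beta+\frac\varepsilon2\operatorname{tr}\big(\nabla^2S\,\nabla_y^2B\big)\beta,\qquad\beta(0,\cdot)=\chi. \tag{14}$$
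By (11) and (13) its coefficients are $O(T)$ in $C^2$. Hence $\beta$ is bounded in $C^2$, and for small $c_0$ it is supported in $\{1/3\le|\eta|\le3\}$.

*In a third step* we compare $f$ with the trigonometric polynomial $f_*$ defined by
$$\hat f_*(u,\xi)=\beta(u,\xi/\lambda)\,e^{-i\kappa S(u,\xi/\lambda)}.$$
Below, functions without argument are evaluated at $(u,\eta)$ with $\eta=\xi/\lambda$. The real number $\kappa S(u,\eta-q/\lambda)-\kappa S+q\cdot y$ is $O(|q|^2/\lambda)$, and it equals $\varepsilon\,q^T\nabla^2S\,q/(2\lambda)+O(|q|^3/\lambda^2)$. Taylor's formula therefore gives, for all $\xi,q\in\mathbb Z^3$,
$$\hat f_*(u,\xi-q)=e^{-i\kappa S}e^{iq\cdot y}\Big[\beta-\frac{q\cdot\nabla\beta}{\lambda}-\frac{i\varepsilon}{2\lambda}(q^T\nabla^2S\,q)\,\beta+R(\xi,q)\Big].$$
Here $|R(\xi,q)|\le C|q|^4\lambda^{-2}$, and $R(\xi,q)=0$ unless $|\xi|\le3\lambda$ or $|\xi-q|\le3\lambda$.

To obtain the Fourier coefficient of $b\cdot\nabla f_*$ at $\xi$, we multiply by $i\hat b(q)\cdot(\xi-q)=i\lambda\,\hat b(q)\cdot\eta$ and sum over $q$. The three explicit terms contribute
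$$e^{-i\kappa S}\Big[i\kappa\varepsilon^{-1}B\beta-\nabla_yB\cdot\nabla\beta-\frac\varepsilon2\operatorname{tr}\big(\nabla^2S\,\nabla_y^2B\big)\beta\Big].$$
By (12) and (14) this equals $-(\partial_u+i\kappa\omega(\xi))\hat f_*(u,\xi)$.

For fixed $q$ the remainder is nonzero for at most $C\lambda^3$ values of $\xi$, and for these $|\hat b(q)\cdot\xi|=|\hat b(q)\cdot(\xi-q)|\le3\lambda|\hat b(q)|$. So $f_*$ solves (10) with an error whose $L_2$ norm is at most
$$C\lambda^{3/2}\sum_q\lambda\,|\hat b(q)|\,|q|^4\lambda^{-2}\le C\lambda^{1/2}.$$
Duhamel's formula and unitarity yield $\|f(1)-f_*(1)\|\le C\lambda^{1/2}$. With $S$ and $\beta$ now taken at $u=1$, we conclude that
$$\langle U(t,t')g_{t'},g_t\rangle=\sum_\xi\big(\chi\beta e^{-i\kappa S}\big)(\xi/\lambda)+O(\lambda^2). \tag{15}$$

*In a fourth step* we replace the sum by an integral. Let $Q=[-1/2,1/2]^3$ and $\nu(y)=\int_Qe^{-ix\cdot y}dx$. For small $c_0$ we have $\nu(\varepsilon\nabla S)\ge1/2$, so $\tilde\beta=\chi\beta/\nu(\varepsilon\nabla S)$ is bounded in $C^2$. Since $\kappa/\lambda^2\le1/\lambda$, linearizing the phase gives
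$$\int_Q\big(\tilde\beta e^{-i\kappa S}\big)\Big(\frac{\xi+x}\lambda\Big)dx=\big(\chi\beta e^{-i\kappa S}\big)(\xi/\lambda)+O(1/\lambda).$$
Only $O(\lambda^3)$ cubes matter. Hence (15) equals $\lambda^3\int\tilde\beta e^{-i\kappa S}d\eta+O(\lambda^2)$. As $\lambda^2\le\lambda^3/\kappa$, it remains to show that the integral is $O(1/\kappa)$.

*In the last step* we do this on each sphere $|\eta|=\rho\in[1/2,2]$. Put $\varphi(\theta)=S(\rho\theta)$ for $|\theta|=1$. By (13) the spherical gradient of $\varphi$ is within $Cc_0$, in $C^3$, of that of the height function $\pm\theta_3$. For small $c_0$, therefore, $\varphi$ has exactly two critical points, both nondegenerate, and $|\nabla\varphi(\theta)|\ge c\,d(\theta)$, where $d$ is the distance to these points.

Split the amplitude by smooth cutoffs at distance $\kappa^{-1/2}$ from the critical points. The two caps contribute $O(1/\kappa)$. On the rest we integrate by parts twice along $\nabla\varphi/|\nabla\varphi|^2$. The derivatives of order $j\le2$ of this vector field are $O(d^{-1-j})$, and those of the cut amplitude are $O(d^{-j})$. The result is at most
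$$C\kappa^{-2}\int_{d\ge\kappa^{-1/2}}d(\theta)^{-4}\,d\theta\le C/\kappa.\qquad\square$$

The second lemma bounds how much of a linearized flow can be concentrated along one particle path. Set
$$\Delta(K)=(K^3/\Lambda+K^2)\log(2K).$$

**Lemma 2** *Assume (A3). Let $z$ solve (6) with $F=0$ and $z(0)=z_0\in H^2$. Then for all $a\in\mathbb R^3$ and $K\ge1$*
$$\frac1{N+1}\sum_{k=0}^N|z(t_k,\Phi^m_{t_k}(a))|^2\le C\Delta(K)\big(\|z_0\|^2+K^{-4}\|z_0\|_2^2\big).$$

**Proof.** Write $[z]^2$ for the left-hand side. Partition $[0,1]$ into at most $C/\tau$ intervals of length at most $\tau$. For the $t_k$ in one interval, consider the Gram matrix of the vectors $U(0,t_k)g_{t_k}$. By Lemma 1 its absolute row sums, and hence its norm, are at most
$$C\lambda^3\Big(1+\sum_{1\le j\le N\tau}\frac1{1+\Lambda j/N}\Big)\le C\lambda^3\,\frac N\Lambda\log(2\lambda).$$
Here we used $\Lambda\le2N$ and $\Lambda\tau\le\lambda$. Summing over the intervals gives, for every $f_0\in L_2(\mathbb T)$,
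$$\frac1{N+1}\sum_{k=0}^N|\langle U(t_k,0)f_0,g_{t_k}\rangle|^2\le\frac{C\lambda^3\log(2\lambda)}{\Lambda\tau}\|f_0\|^2\le C\Delta(\lambda)\|f_0\|^2 .$$
If $f$ solves (9) with a source $G$, then
$$f(t_k)=U(t_k,0)f(0)+\int_0^1I_{\{t\le t_k\}}\,U(t_k,0)U(0,t)G(t)\,dt,$$
and Minkowski's inequality yields
$$[\chi(D/\lambda)f]\le C\Delta(\lambda)^{1/2}\Big(\|f(0)\|+\int_0^1\|G(t)\|\,dt\Big). \tag{16}$$

We reduce (6) to (9) by the usual helical decomposition. With $\theta=\xi/|\xi|$ define $\Pi_\pm(\xi)y=(P(\xi)y\pm i\,\theta\times y)/2$. For $y\perp\xi$ we have $P(\xi)(e_3\times y)=\theta_3\,\theta\times y$, and hence $\Pi_\pm(e_3\times y)=\mp i\theta_3\Pi_\pm y$.

Let $r\in\{0,2\}$ and $\Gamma(\xi)=|\xi|^r\Pi_\pm(\xi)$. Then $f=\Gamma(D)z$ solves (9) componentwise, with $\omega=\mp\xi_3/|\xi|$ and source
$$G=[m\cdot\nabla,\Gamma(D)]z-\Gamma(D)(z\cdot\nabla m).$$
By (4), (5) and (7), $\|G(t)\|\le C\|z_0\|_r$. Apply (16) with $|\eta|^{-r}\chi(\eta)$ in place of $\chi$, and use $\Pi_++\Pi_-=P$. This gives
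$$[\chi(D/\lambda)z]\le C\lambda^{-r}\Delta(\lambda)^{1/2}\|z_0\|_r .$$
Finally choose $\chi$ with $\sum_{j\ge0}\chi(\xi/2^j)=1$ for $|\xi|\ge1$. Sum over $\lambda=2^j$, taking $r=0$ for $\lambda\le K$ and $r=2$ for $\lambda>K$. The two sums are at most $C\Delta(K)^{1/2}\|z_0\|$ and $CK^{-2}\Delta(K)^{1/2}\|z_0\|_2$, respectively. $\square$

Next we show that two solutions which are close at the particles are close everywhere. Define
$$|w|_n^2=\frac1{n(N+1)}\sum_{i,k}|w(t_k,\Phi^m_{t_k}(A_i))|^2,\qquad \delta_n^2=\Big(\frac{\log^2n}{n\Lambda}\Big)^{2s/3}+\Big(\frac{\log^2n}n\Big)^s .$$

**Lemma 3** *Assume (A1)–(A3). With probability at least $1-Cn^{-s}$,*
$$\sup_{t\in[0,1]}\|v(t)-m(t)\|\le C\big(|v-m|_n+\delta_n\big)\qquad\text{for all }v\in\mathcal M.$$

**Proof.** We may assume that $n$ is larger than a constant, since otherwise $\delta_n\ge c$. Let
$$K=c_1\min\big\{(n\Lambda/\log^2n)^{1/3},\,(n/\log^2n)^{1/2}\big\}$$
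with a small constant $c_1$. Then $1\le K\le\sqrt n$, $K^{-s}\le C\delta_n$ and $\Delta(K)\le2c_1^2\,n/\log n$.

*We first treat the linearized equation*, following the approach of Cohen, Davenport and Leviatan (2013) to random least squares. We use this consequence of Theorem 1.1 in Tropp (2012): if $Q_1,\dots,Q_n$ are i.i.d. nonnegative quadratic forms on a space of dimension $d$, with positive definite mean $\bar Q$ and $Q_i\le R\bar Q$, then $\frac1n\sum_iQ_i\ge\bar Q/2$ with probability at least $1-d\,e^{-n/(8R)}$.

Let $z$ solve (6) with $F=0$ and initial value $z_0$. On the space of $z_0\in H^0$ with frequencies $|\xi|\le n$, which has dimension at most $Cn^3$, put
$$Q_i(z_0)=\frac1{N+1}\sum_k|z(t_k,\Phi^m_{t_k}(A_i))|^2+K^{-4}\|z_0\|_2^2 .$$
Volume preservation and (7) give $\bar Q(z_0)\ge c\|z_0\|^2+K^{-4}\|z_0\|_2^2$. By Lemma 2 we can take $R=C\Delta(K)$. So, for small $c_1$, with probability at least $1-Cn^{-s}$ all such $z_0$ satisfy
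$$c\|z_0\|\le|z|_n+K^{-2}\|z_0\|_2\le|z|_n+\|z_0\|^{1-2/s}\big(K^{-s}\|z_0\|_s\big)^{2/s}.$$
Young's inequality turns this into
$$\|z_0\|\le C\big(|z|_n+K^{-s}\|z_0\|_s\big). \tag{17}$$
On the same event (17) holds for all $z_0\in H^s$. Indeed, the part of $z_0$ with $|\xi|>n$ has $H^2$ norm at most $n^{2-s}\|z_0\|_s\le K^{-s}\|z_0\|_s$. By (7) and $H^2\subset L_\infty$, the solution it generates is uniformly bounded by a constant times this quantity.

*We now turn to the nonlinear equation.* Let $v\in\mathcal M$, $w=v-m$, $z_0=w(0)$ and $\rho=\|w(0)\|$. Then $w$ solves (6) with $F=-P(w\cdot\nabla w)$. By (8), $\|w\|_s\le2L$ and interpolation,
$$\|F\|_2\le C\|w\|_2\|w\|_3\le C\rho^{2-5/s}.$$
Hence (7) gives $\sup|w-z|\le C\rho^{2-5/s}$, and (17) implies
$$\rho\le C\big(|w|_n+\rho^{2-5/s}+K^{-s}\big).$$
Since $s>5$, there is a constant $\rho_0$ such that for $\rho\le\rho_0$ the middle term can be absorbed. The assertion then follows from (8).

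If $\rho>\rho_0$, the functions $a\mapsto|w(t_k,\Phi^m_{t_k}(a))|^2$ have Lipschitz constant at most $C$, and by (8) their integrals are at least $c\rho_0^2$. Partition $\mathbb T$ into a fixed number of congruent cubes, so small that these functions oscillate by at most $c\rho_0^2/2$ on each. With probability at least $1-Ce^{-cn}$, every cube contains at least half of its expected number of points $A_i$. On this event $|w|_n^2\ge c\rho_0^2/4$ for all such $w$. The assertion follows because $\|w(t)\|\le2L$. $\square$

The last lemma is needed for the lower bound. Analyticity of particle paths in time is classical (see, e.g., Constantin, Vicol and Wu (2015)); we need a version with explicit dependence on $\Omega$. For $K\ge1$ let $\mathcal V_K$ be the space of fields in $H^0$ with frequencies $|\xi|\le K$. Its dimension is at least $\max\{12,cK^3\}$.

**Lemma 4** *There is a constant $c_2$ such that every $v_0\in\mathcal V_K$ with $\|v_0\|\le c_2K^{-s}$ is the initial value of some $v\in\mathcal M$. For every $a$, the components of $t\mapsto Z^v(t,a)-(a,0)$ extend to holomorphic functions bounded by one on*
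$$\mathcal R=\{t\in\mathbb C:\ -1<\operatorname{Re}t<2,\ |\operatorname{Im}t|<1/\Lambda\}.$$

**Proof.** Write $\|f\|_*=\sum_\xi|\hat f(\xi)|$ and $Jf=P(e_3\times Pf)$. The symbol of $J$ is skew-Hermitian with norm at most one. So $e^{-t\Omega J}$ has norm at most $e$ with respect to $\|\cdot\|_*$ when $|\operatorname{Im}t|\le1/\Lambda$. For $t\in\mathcal R$ define $v_1(t)=e^{-t\Omega J}v_0$ and, integrating along the segment from $0$ to $t$,
$$v_j(t)=-\sum_{l=1}^{j-1}\int_0^te^{-(t-t')\Omega J}P(v_{j-l}\cdot\nabla v_l)(t')\,dt'\qquad(j\ge2).$$
Then $v_j$ is holomorphic in $t$ and has frequencies $|\xi|\le jK$.

Put $\alpha=e\|v_0\|_*\le Cc_2K^{3/2-s}$. We have $\|v_{j-l}\cdot\nabla v_l\|_*\le(j-1)K\|v_{j-l}\|_*\|v_l\|_*$ and $\sum_ll^{-2}(j-l)^{-2}\le7j^{-2}$. Since $7e\le20$, induction gives
$$\|v_j(t)\|_*\le\alpha\,(20K\alpha|t|)^{j-1}j^{-2}.$$
On $\mathcal R$ we have $|t|\le3$. Choose $c_2$ so small that $60K\alpha\le1/(2e)$. Then $v=\sum_{j\ge1}v_j$ solves (1). For $t\in[0,1]$ it is real, and for small $c_2$
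$$\|v(t)\|_s\le c_2+\sum_{j\ge2}(jK)^s\alpha(60K\alpha)^{j-1}\le c_2+Cc_2^2K^{4-s}\le L.$$

Moreover, $v$ is holomorphic for $t\in\mathcal R$ and $|\operatorname{Im}x|<1/K$, with $|v|\le2e\alpha$ and $|\nabla v|\le4eK\alpha$. Hence $X\mapsto a+\int_0^tv(t',X(t'))\,dt'$ is a contraction of the set of holomorphic $X:\mathcal R\to\mathbb C^3$ with $|X-a|\le1/(2K)$. Its fixed point extends $\Phi_t^v(a)$, and the assertion follows. $\square$

**Proof of Theorem 1.** Let $v\in\mathcal M$ and $w=v-m$. Since $v$ is Lipschitz in $x$,
$$|w(t,\Phi_t^m(a))|\le C\,|Z^v(t,a')-Z^m(t,a)|\qquad(a,a'\in\mathbb R^3). \tag{18}$$
Conversely, Gronwall's lemma gives
$$|Z^v(t,a)-Z^m(t,a)|\le|w(t,\Phi_t^m(a))|+C\int_0^1|w(u,\Phi_u^m(a))|\,du .$$
With volume preservation and (8) we get
$$\mathbf E|Z^v(t,A_1)-Z^m(t,A_1)|^2\le C\|v(0)-m(0)\|^2. \tag{19}$$

Let $\mathbf z_v$ be the vector $(Z^v(t_k,A_i))_{i,k}$, let $\mathbf W$ be the vector of all errors, and abbreviate $v^*=m_{n,N}$. Fix $v\in\mathcal F$ with $\|v(0)-m(0)\|\le\delta$. Put
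$$G=\max_{v'\in\mathcal F}\frac{|\mathbf W\cdot(\mathbf z_{v'}-\mathbf z_v)|}{|\mathbf z_{v'}-\mathbf z_v|}\qquad(0/0=0).$$
Given the $A_i$, this is a maximum of at most $|\mathcal F|$ absolute values of standard normal variables, so $\mathbf EG^2\le C\log(2|\mathcal F|)$. By (3),
$$|\mathbf z_{v^*}-\mathbf z_m|^2\le|\mathbf z_v-\mathbf z_m|^2+2\sigma G\big(|\mathbf z_{v^*}-\mathbf z_m|+|\mathbf z_v-\mathbf z_m|\big),$$
hence $|\mathbf z_{v^*}-\mathbf z_m|\le|\mathbf z_v-\mathbf z_m|+2\sigma G$. Now (18), (19) and (2) yield
$$\mathbf E|m_{n,N}-m|_n^2\le C\delta^2+C\,\frac{\sigma^2\delta^{-3/s}}{nN}\le C\delta^2 .$$
On the event of Lemma 3 the loss is at most $C(|m_{n,N}-m|_n^2+\delta_n^2)$. Its complement contributes at most $4L^2\cdot Cn^{-s}\le C\delta_n^2$. $\square$

The same argument proves the first claim of Remark 3. The grid adds $Cn\log n$ to the logarithm of the number of candidates. It adds $Cn^{-2s}$ to the approximation error, because $Z^v(t,\cdot)$ is Lipschitz. Finally, (18) allows $a'\ne a$.

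**Proof of Theorem 2.** It suffices to obtain each of the three terms separately.

*In a first step* we set up Fano's inequality. Let $K\ge1$. By comparison of volumes, the ball of radius $c_2K^{-s}$ in $\mathcal V_K$ contains $2^{\dim\mathcal V_K}$ points with pairwise distances at least $c_2K^{-s}/2$. By (8), the corresponding solutions from Lemma 4 have pairwise distances at least $cK^{-s}$ at time $t$.

Let $V$ be uniformly distributed on these solutions, and let $I$ be the mutual information between $V$ and the data available to $\tilde m$. Fano's inequality provides a constant $c_3$ such that
$$I\le c_3K^3\quad\Longrightarrow\quad\sup_{m\in\mathcal M}\mathbf E\|\tilde m-m(t)\|^2\ge cK^{-2s}. \tag{20}$$
The vector $A=(A_1,\dots,A_n)$ is independent of $V$. Hence
$$I\le\mathbf E\,\mathrm{KL}(\mathbf P_{V,A},\mathbf Q_A), \tag{21}$$
where $\mathbf P_{V,A}$ is the conditional law of the available frames and $\mathbf Q_A$ is any law depending only on $A$.

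*In a second step* we take for $\mathbf Q_A$ the law under the zero field. By (19), $I\le CnNK^{-2s}/\sigma^2$. So (20) applies with $K=C(nN/\sigma^2)^{1/(2s+3)}$ for large $C$, which gives the first term.

*In a third step* we bound the information carried by each particle, using the covering argument of Yang and Barron (1999). Let $\gamma=\sigma/\sqrt{N+1}$. Divide the time window into at most $1+\Lambda h$ intervals of length at most $1/\Lambda$. On an interval with midpoint $t'$, expand each component of $Z^V(u,a)-(a,0)$ in powers of $\Lambda(u-t')\in[-1/2,1/2]$. By Lemma 4 and Cauchy's estimates, the coefficients lie in $[-1,1]$.

Keep the first $1+\lceil\log_2(1/\gamma)\rceil$ coefficients and round them to multiples of $\gamma$. This changes each component by at most $2\gamma$. The resulting functions belong to a fixed set $\mathcal G$ with
$$\log|\mathcal G|\le C(1+\Omega h)\ell^2 .$$
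Let $\mathbf Q_A$ be the uniform mixture, over $(g_1,\dots,g_n)\in\mathcal G^n$, of the normal laws with means $(A_i,0)+g_i(t_k)$ and covariance $\sigma^2$ times the identity. Bounding its density from below by the term belonging to the approximations just constructed, we get from (21)
$$I\le n\log|\mathcal G|+\frac{6n(N+1)(2\gamma)^2}{2\sigma^2}\le Cn(1+\Omega h)\ell^2 .$$
Thus (20) applies with $K=C(n(1+\Omega h)\ell^2)^{1/3}$, which gives the second term.

*In a fourth step* we hide a Taylor column between the particles. Let $\psi_0\ne0$ be a smooth radial function supported in the unit disc of $\mathbb R^2$, and let $\rho=n^{-1/2}$. Put
$$\psi(x)=c\rho^s\psi_0(x_1/\rho,x_2/\rho),\qquad v=e_3\times\nabla\psi,$$
extended periodically. We have $e_3\times v=-\nabla\psi$. The field $v\cdot\nabla v=-|v|^2(x_1,x_2,0)/(x_1^2+x_2^2)$ is the gradient of a radial function which is constant outside the cylinder of radius $\rho$. So $v$ is a stationary solution of (1) for every $\Omega$. By scaling and interpolation, $\|v\|_s\le L$ for small $c$, and $\|v\|$ is a constant multiple of $\rho^s$.

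With probability at least $1/2$ no $A_i$ lies in the cylinder. On this event $v$ and the zero field generate the same data. One of these two fields therefore has risk at least $\|v\|^2/8\ge cn^{-s}$.

*Finally, let $\Omega=0$.* Gavrilov (2019) constructed a nonzero, smooth, compactly supported stationary solution $v_0$ of the Euler equations in $\mathbb R^3$. After scaling, its support lies in the unit ball, outside which the pressure is constant. Repeat the fourth step with $\rho=n^{-1/3}$ and the periodic extension of $v(x)=c\rho^{s-3/2}v_0(x/\rho)$. This gives the lower bound $cn^{-2s/3}$. $\square$
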